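# Matching forest valuations are induced by ordinary matchings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Matching forests in mixed graphs unify matchings and branchings. Takazawa proved that the maximum weight of a matching forest, as a function of its root set, is a valuated delta-matroid. He also found a maximum-weight matching forest in $\mathrm O(n^3)$ time, where $n$ is the number of vertices.

We determine these valuated delta-matroids exactly. In a weighted mixed graph, delete all arcs outside one suitable optimal branching and subdivide each remaining arc once. The new edges can be weighted so that, for every root set, the matchings of the resulting undirected graph attain the same optimum as the matching forests. It follows that Takazawa's exchange property holds for many exchanges at once, and with the number of arcs as an additional coordinate. The undirected graph is built in $\mathrm O(m+n\log n)$ time, where $m$ counts edges and arcs. Hence a maximum-weight matching forest can be found in $\mathrm O(n(m+n\log n))$ time for real weights, and in $\mathrm O((m+n)\sqrt n\log(nW))$ time for integer weights of absolute value at most $W$. The representation and the exchange property extend to arbitrary degree bounds.

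## 1 Introduction

Giles [11] defined matching forests in order to treat matchings and branchings in one framework. Throughout, $G=(V,E,A)$ is a loopless mixed graph with undirected *edges* $E$ and directed *arcs* $A$, and $w\in\mathbf R^{E\cup A}$ is a weight vector. We put $n=|V|$, $m=|E\cup A|$ and $w(F)=\sum_{e\in F}w(e)$. A maximum over the empty set is $-\infty$.

An arc $uv$ has *tail* $u$ and *head* $v$. It *enters* $X\subseteq V$ if $v\in X$ and $u\notin X$. Both ends of an edge count as heads. For a set $F$ of edges and arcs, $\deg_F(v)$ is the number of members of $F$ with head $v$, and $\partial F=\{v\mid \deg_F(v)>0\}$ is the set of vertices *covered* by $F$. A *source component* is a strong component of $(V,A)$ that no arc enters.

A set $F\subseteq E\cup A$ is a *matching forest* if $\deg_F\le 1$ and $F$ contains no cycle when directions are ignored. Its *root set* is $R(F)=V\setminus\partial F$. The matching forests inside $E$ are the *matchings*, and those inside $A$ are the *branchings*. In general, $F$ is a matching forest exactly when $M=F\cap E$ is a matching, $B=F\cap A$ is a branching, and $\partial M\subseteq R(B)$. For $S\subseteq V$, we study
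$$f_{MF}(S)=\max\{w(F)\mid F\text{ is a matching forest},\ R(F)=S\}.$$
We write $f_B(S)$ for the same maximum taken over branchings.

### 1.1 Background

Giles [11] found a maximum-weight matching forest in $\mathrm O(n^2m)$ time and described the matching forest polytope. Schrijver [18] showed that this description is totally dual integral. Building on Schrijver's exchange argument, Takazawa [21, Theorem 2] proved that $f=f_{MF}$ is a *valuated delta-matroid* in the following sense, where $\operatorname{dom}f$ is the set on which $f$ is finite.

**(V-SDM)** For $S_1,S_2\in\operatorname{dom}f$ and $s\in S_1\triangle S_2$, some $t\in S_1\triangle S_2$, possibly equal to $s$, satisfies
$$f(S_1\triangle\{s,t\})+f(S_2\triangle\{s,t\})\ge f(S_1)+f(S_2).$$

The set systems underlying such functions are called simultaneous or strong delta-matroids; see [2] for recent characterizations. Király and Yokoi [14] refined the exchange argument to obtain equitable partitions. The function $f_B$ is known to be $\mathrm M^\natural$-concave [20], and so is its analogue [22] for the $b$-branchings of [13].

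Takazawa [21, Theorem 13] also lowered the running time to $\mathrm O(n^3)$, which to our knowledge is still the best published bound. Weighted linear matroid parity contains the problem and has since been solved [12], but with a larger running time. The two classical special cases have faster algorithms. Optimal branchings take $\mathrm O(m+n\log n)$ time [10]. Weighted matching takes $\mathrm O(n(m+n\log n))$ time [9], or $\mathrm O(m\sqrt n\log(nW))$ time for integer weights [5].

The closest predecessor of our work concerns the unweighted problem. The largest size of a matching forest can be read off from a maximum matching between the source components [19, Chapter 59]. That reduction does not handle weights or prescribed root sets.

### 1.2 Contributions

Call a branching $T$ a *skeleton* if $R(T)$ consists of one vertex from each source component and $w(T)=f_B(R(T))$. For example, a heaviest branching among those of maximum cardinality is a skeleton.

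Given $\bar w:T\to\mathbf R\cup\{-\infty\}$, define a weighted undirected graph $H(T,\bar w)$ as follows. Keep the edges of $E$ with their weights, and delete the arcs outside $T$. Replace each $a=uv\in T$ by a new vertex $z_a$, an edge $z_av$ of weight $w(a)$, and an edge $z_au$ of weight $\bar w(a)$. The last edge is omitted if $\bar w(a)=-\infty$. This graph has at most $2n-1$ vertices and $|E|+2n-2$ edges. Its weights are again denoted by $w$.

Our main theorem says that one such graph represents the whole function $f_{MF}$.

**Theorem 1.** *Let $(G,w)$ be a weighted mixed graph and $T$ any skeleton. There is $\bar w$, independent of $E$ and its weights, such that $H=H(T,\bar w)$ satisfies*
$$\begin{aligned}&\max\{w(F)\mid F\text{ is a matching forest in }G,\ F\cap E=M,\ R(F)=S\}\\ &\quad=\max\{w(N)\mid N\text{ is a matching in }H,\ N\cap E=M,\ V\setminus\partial N=S\}\end{aligned}\tag{1}$$
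*for all $M\subseteq E$ and $S\subseteq V$. In particular, $f_{MF}(S)$ is the maximum weight of a matching in $H$ whose uncovered vertices in $V$ are exactly those of $S$.*

The converse also holds (Remark 9), so Theorem 1 characterizes the functions $f_{MF}$.

The representation gives a stronger exchange property. For a function $g$ from integer vectors to $\mathbf R\cup\{-\infty\}$, consider the following *parallel exchange property*.

**(P-EXC)** For $x,x'\in\operatorname{dom}g$, one can write $x'-x=s_1+\dots+s_k$ with integer vectors $s_i$ such that $\|s_i\|_1=2$, $\|x'-x\|_1=2k$, and
$$g\Big(x+\sum_{i\in I}s_i\Big)+g\Big(x'-\sum_{i\in I}s_i\Big)\ge g(x)+g(x')\qquad\text{for all }I\subseteq\{1,\dots,k\}.$$

The cases with $|I|=1$ already make $g$ an M-concave function on a constant-parity jump system [17]. For $d\in\mathbf Z^V$ and $q\in\mathbf Z$, let $g_{MF}(d,q)$ be the maximum weight of a matching forest $F$ with $\deg_F=d$ and $|F\cap A|=q$.

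**Theorem 2.** *For every weighted mixed graph, $g_{MF}$ satisfies* (P-EXC). *Consequently, for $S_1,S_2\in\operatorname{dom}f_{MF}$, the set $S_1\triangle S_2$ has a partition into classes of size at most two such that every union $Y$ of classes satisfies*
$$f_{MF}(S_1\triangle Y)+f_{MF}(S_2\triangle Y)\ge f_{MF}(S_1)+f_{MF}(S_2).\tag{2}$$

Taking a single class for $Y$ gives Takazawa's theorem. Property (2) is strictly stronger than (V-SDM). Indeed, let $f$ be $0$ on the bases of a matroid and $-\infty$ elsewhere. Then (V-SDM) always holds, whereas (2) says that the matroid is strongly base orderable, which fails for the cycle matroid of $K_4$ (see [19, Chapter 42]).

The construction is also fast.

**Theorem 3.** *The maximum-weight matching forest problem reduces in $\mathrm O(m+n\log n)$ time to one maximum-weight matching problem with at most $2n-1$ vertices and $|E|+2n-2$ edges. Let $\nu$ be the largest size of a matching in $(V,E)$. A maximum-weight matching forest can be found in time*

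1. *$\mathrm O(m+(\nu+1)(|E|+n\log n))$, and hence $\mathrm O(n(m+n\log n))$, for real weights;*
2. *$\mathrm O(m+(|E|+n)\sqrt n\log(nW))$ for integer weights of absolute value at most $W$, where $W\ge1$;*
3. *$\mathrm O(m+n^{3/2}\log n)$ if the underlying graph of $G$ is planar.*

*For integer weights and $0<\varepsilon\le1/2$, a matching forest of at least $1-\varepsilon$ times the maximum weight can be found in $\mathrm O(m+n\log n+(|E|+n)\varepsilon^{-1}\log\varepsilon^{-1})$ time.*

Arithmetic operations on weights have unit cost here. The first bound specializes both to the branching bound of [10] and to the matching bound of [9]. In graphs without parallel edges or arcs it is always $\mathrm O(n^3)$, and it is $\mathrm o(n^3)$ whenever $|E|=\mathrm o(n^2)$ or $\nu=\mathrm o(n)$.

Finally, we allow higher degrees. Let $b$ be a positive integer vector on $V$. An arc set $B$ is a *$b$-branching* [13] if $\deg_B\le b$ and each nonempty $X\subseteq V$ spans at most $b(X)-1$ arcs of $B$. We call $F\subseteq E\cup A$ a *$b$-matching forest* if $\deg_F\le b$ and $F\cap A$ is a $b$-branching. For $b\equiv1$, these are the matching forests.

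**Theorem 4.** *Given $(G,w)$ and $b$, one can construct in $\mathrm O(m+n\log n)$ time a weighted undirected graph $H_b$ with the following properties. It arises from $(V,E)$ by adding a set $Z$ of at most $b(V)-1$ vertices and a forest of edges between $V$ and $Z$. For all $M\subseteq E$ and all integer vectors $0\le d\le b$,*
$$\begin{aligned}&\max\{w(F)\mid F\text{ is a }b\text{-matching forest},\ F\cap E=M,\ \deg_F=d\}\\&\quad=\max\{w(N)\mid N\subseteq E(H_b),\ N\cap E=M,\ \deg_N=d\text{ on }V,\ \deg_N\le1\text{ on }Z\}.\end{aligned}\tag{3}$$
*Moreover, the analogue of $g_{MF}$ for $b$-matching forests satisfies* (P-EXC).

Theorems 1 and 2 are proved in § 2, Theorem 3 in § 3, and Theorem 4 in § 4. The central step is Theorem 7: every weighted digraph has the same function $f_B$ as one of its branchings together with suitably weighted reverse arcs.

## 2 Matchings and matching forests

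We first express $f_B$ by a laminar family. We then realize the same family on a forest, and finally restore the undirected edges.

### 2.1 Branchings and laminar families

The tools of this subsection are classical: the contraction algorithm of Chu and Liu [3] and Edmonds [6], and Fulkerson's laminar dual solutions [8]. The contractions can be made without choosing a root [10], and the same hierarchy appears in the Freidlin–Wentzell theory of cycles [7]. We need a formulation in which one dual solution serves all root sets and can be moved to another digraph.

Let $D=(V,A)$. Let $\mathcal L$ be a laminar family of nonempty subsets of $V$ containing all singletons, and let $y:\mathcal L\to\mathbf R\cup\{+\infty\}$. A member $X$ is *infinite* if $y(X)=+\infty$, and *finite* otherwise. For distinct $u,v\in V$, put
$$y[u,v]=\sum_{X\in\mathcal L:\ u\notin X,\ v\in X}y(X).$$
We call $(\mathcal L,y)$ a *certificate* for $(D,w)$ if the following conditions hold.

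**(C1)** $y(X)\ge0$ whenever $|X|\ge2$.

**(C2)** $w(a)\le-y[u,v]$ for every arc $a=uv$. An arc with equality is called *tight*.

**(C3)** Every $X\in\mathcal L$ is strongly connected by the tight arcs inside $X$.

**(C4)** Every vertex is reachable along tight arcs from some infinite member.

By (C2), no arc enters an infinite member.

**Lemma 5.** *If $(\mathcal L,y)$ is a certificate for $(D,w)$, then*
$$f_B(S)=-\sum_{X\in\mathcal L:\ X\cap S=\emptyset}y(X)\qquad(S\subseteq V).$$

*Proof.* In a branching with root set $S$, every vertex is reachable from $S$. So both sides are $-\infty$ if $S$ misses an infinite member. Assume that $S$ meets all infinite members.

Let $B$ be a branching with root set $S$, and let $\rho_B(X)$ count its arcs entering $X$. Then
$$w(B)\le-\sum_{X\text{ finite}}y(X)\rho_B(X)\le-\sum_{X\cap S=\emptyset}y(X).\tag{4}$$
The first inequality is (C2). For the second, $\rho_B(\{v\})$ equals $0$ for $v\in S$ and $1$ otherwise. For larger members we use (C1), together with $\rho_B(X)\ge1$ when $X\cap S=\emptyset$.

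To attain equality, start with $U=S$ and $B=\emptyset$. Say that a member is *split* if it meets both $U$ and $V\setminus U$. While $U\ne V$, choose a tight arc $uv$ with $u\in U$ and $v\notin U$ as follows, and add $uv$ to $B$ and $v$ to $U$.

- If a split member exists, take a minimal one $X$, and choose the arc inside $X$ by (C3).
- Otherwise every infinite member lies in $U$, and (C4) provides the arc.

The chosen arc enters no member $X'$ that already meets $U$. Such an $X'$ would be split, so the first rule would apply. Then $v\in X\cap X'$ and $u\in X\setminus X'$ would give $X'\subsetneq X$, contrary to minimality.

The final $B$ is therefore a branching of tight arcs with root set $S$. It enters no member meeting $S$, and it enters each other member exactly once. Thus (4) holds with equality. ∎

**Lemma 6.** *Every weighted digraph has a certificate whose infinite members are its source components. It can be computed in $\mathrm O(m+n\log n)$ time, with $\mathcal L$ stored as a rooted forest. Its finite values are integers if $w$ is integral.*

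*Proof.* We recall the contraction procedure for a strongly connected digraph. Initially the family consists of the singletons, all unprocessed, and each arc $a$ has reduced cost $-w(a)$. The following step is repeated until the whole vertex set is a member.

> Process an unprocessed maximal member $X$: choose an entering arc $a_X$ of least reduced cost, let $y(X)$ be that cost, and subtract $y(X)$ from the reduced costs of all arcs entering $X$. If the chosen arcs now contain a directed cycle on the maximal members, add the union of the members on this cycle as an unprocessed member.

Gabow, Galil, Spencer and Tarjan [10] implement this procedure, with a suitable order of processing, in $\mathrm O(m+n\log n)$ time. Its output has two properties.

(a) Once $\{v\}$ is processed, the arcs with head $v$ keep nonnegative reduced costs. Hence all final reduced costs are nonnegative, and $y(X)\ge0$ for every processed nonsingleton $X$.

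(b) The arcs $a_X$ of the children $X$ of a nonsingleton member form a directed cycle through these children. Hence $a_X$ enters only members contained in $X$, and its final reduced cost is zero.

Now let $D$ be arbitrary. Run the procedure on each source component $K$, keep all resulting members, and put $y(K)=+\infty$. Let $V_0$ be the union of the source components. If $V_0\ne V$, shrink $V_0$ to a vertex $r$ and add an arc $vr$ of weight zero for each $v\notin V_0$. The resulting digraph is strongly connected. Run the procedure on it, and keep only the members avoiding $r$. Let $\mathcal L$ consist of all kept members.

Condition (C1) follows from (a). So does (C2): a discarded member entered by an arc of $D$ contains both $r$ and the head of that arc, so its value is nonnegative. By (b), the arc $a_X$ of each finite $X\in\mathcal L$ is a tight arc of $D$, and (C3) follows by induction on $|X|$.

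Condition (C4) is trivial on $V_0$. For the other vertices, we proceed upwards along the chain of members containing $r$. List the children of such a member in cyclic order as $X_0,X_1,\dots,X_k$, with $r\in X_0$. By induction, $X_0\setminus\{r\}$ is reachable from $V_0$ along tight arcs. The arcs $a_{X_1},\dots,a_{X_k}$ and (C3) extend this to $X_1,\dots,X_k$ in turn.

The digraphs used have $\mathrm O(n)$ vertices and $\mathrm O(m+n)$ arcs in total, which gives the time bound. Integrality is clear from the procedure. ∎

### 2.2 Replacing a digraph by a forest

Let $T$ be a skeleton and $(\mathcal L,y)$ the certificate of Lemma 6. Define
$$\bar w(a)=-y[v,u]\qquad(a=uv\in T).\tag{5}$$
Let $D_T$ be the digraph on $V$ with the arcs of $T$, at their original weights, and with a reverse arc $\bar a=vu$ of weight $\bar w(a)$ whenever $\bar w(a)$ is finite.

Reversible weights of a similar kind are studied by Buslov [1], who assumes that the input digraph comes from an undirected potential graph. The next theorem needs no assumption on the input.

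**Theorem 7.** *The weighted digraphs $D$ and $D_T$ have the same function $f_B$. Moreover, for every arc of $D_T$, the digraph $D$ has an arc with the same head and at least the same weight.*

*Proof.* Discard the nonsingleton members with $y(X)=0$. This preserves (C1)–(C4) and all values $y[u,v]$. By Lemma 5, the first assertion follows once we show that $(\mathcal L,y)$ is also a certificate for $D_T$.

Put $S_0=R(T)$. Since $w(T)=f_B(S_0)$, both inequalities in (4) are equalities for $T$. Thus all arcs of $T$ are tight, and for every $X\in\mathcal L$,
$$\rho_T(X)=\begin{cases}1&(X\cap S_0=\emptyset),\\0&(X\cap S_0\ne\emptyset).\end{cases}$$
For finite nonsingletons this uses $y(X)>0$. For singletons and source components it is automatic.

By (C3), each member $X$ lies in one strong component of $D$, so $|X\cap S_0|\le1$. The number of arcs of $T$ inside $X$ is therefore
$$|X|-|X\cap S_0|-\rho_T(X)=|X|-1.$$
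These arcs form a spanning tree of $X$ when directions are ignored.

If $a=uv$ is one of them, then $u$ and $v$ lie in the same strong component. No source component separates them, so $y[v,u]$ is finite and $\bar a$ belongs to $D_T$. By (5), all reverse arcs are tight. This proves (C2) and (C3) for $D_T$. Condition (C1) is unchanged. Condition (C4) holds because $T$ reaches every vertex from $S_0$, and $S_0$ lies in the union of the infinite members.

For the second assertion, note that in either digraph $f_B(V\setminus\{v\})$ is the largest weight of an arc with head $v$. ∎

**Example 8.** Let $D$ be the directed triangle with arcs $12,23,31$ of weights $\alpha,\beta,\gamma$, and let $T=\{12,23\}$. Then $D_T$ has the reverse arcs $21$ of weight $\gamma$ and $32$ of weight $\alpha$. For the root set $\{3\}$, the branching $\{31,12\}$ of $D$ corresponds to the branching $\{32,21\}$ of $D_T$. Both weigh $\alpha+\gamma$.

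### 2.3 The representation and the exchange property

*Proof of Theorem 1.* Define $\bar w$ by (5). Both sides of (1) are $-\infty$ unless $M$ is a matching with $\partial M\cap S=\emptyset$, so assume this. The left side is then $w(M)+f_B(S\cup\partial M)$.

Associate each arc $a$ or $\bar a$ of $D_T$ with the edge joining its head to $z_a$. This is a weight-preserving bijection onto the edges of $H-E$. An arc set corresponds to a matching exactly when its heads are distinct and it contains no pair $\{a,\bar a\}$. Since $T$ is a forest, these pairs are the only cycles in the underlying graph of $D_T$.

Hence the matchings of $H-E$ correspond to the branchings of $D_T$, with the same covered vertices in $V$. By Theorem 7, the right side of (1) also equals $w(M)+f_B(S\cup\partial M)$. ∎

**Remark 9.** Conversely, take any graph $(V,E)$, add a forest on $V$ with each edge subdivided once, delete any of the new edges, and assign arbitrary weights. Reading the above bijection backwards produces a weighted mixed graph on $V$ for which (1) holds. So the functions $f_{MF}$ are exactly those induced on $V$ by matchings in graphs of this form.

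Theorem 2 now reduces to the standard alternating-trail argument for degree sequences (cf. [15, 17]). Related exchanges along paths, performed directly on two matching forests, appear in [14, 18, 21]. We state the lemma in the generality needed for § 4.

**Lemma 10.** *Let $H$ be a weighted undirected graph with its vertex set partitioned into $V$ and $Z$, and let $b$ be a positive integer vector on $V$. Call an edge set $N$ admissible if $\deg_N\le b$ on $V$ and $\deg_N\le1$ on $Z$. Put $x(N)=(\deg_N|_V,\ \sum_{z\in Z}\deg_N(z))$. Then*
$$g_H(x)=\max\{w(N)\mid N\text{ is admissible},\ x(N)=x\}$$
*satisfies* (P-EXC).

*Proof.* Let $N$ and $N'$ attain $g_H(x)$ and $g_H(x')$. Give both ends of each edge of $N'\setminus N$ the sign $+$, and both ends of each edge of $N\setminus N'$ the sign $-$. First, at every vertex, form as many disjoint pairs of oppositely signed ends as possible. Second, do the same among all ends still unpaired in $Z$, regardless of their vertices.

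Exactly $|x'(v)-x(v)|$ ends remain unpaired at $v\in V$, all with the sign of $x'(v)-x(v)$. The same holds for $Z$ as a whole and the last coordinate.

The pairs link the edges of $N\triangle N'$ into closed chains and open chains $P_1,\dots,P_k$. Each $P_i$ has two unpaired ends. Let $s_i$ be the sum of their signed unit vectors, using the last coordinate for an end in $Z$. There is no cancellation, so $\|s_i\|_1=2$, $\sum_is_i=x'-x$, and $\|x'-x\|_1=2k$.

For $I\subseteq\{1,\dots,k\}$, let $Q=\bigcup_{i\in I}P_i$. The set $Q$ contains both or neither of the edges in each pair from the first round. So, at every vertex, the degrees of $N\triangle Q$ and $N'\triangle Q$ lie between those of $N$ and $N'$, and both sets are admissible. Their vectors are $x+\sum_{i\in I}s_i$ and $x'-\sum_{i\in I}s_i$, and their weights sum to $w(N)+w(N')$. ∎

*Proof of Theorem 2.* Take $H$ from Theorem 1, with $Z=\{z_a\mid a\in T\}$ and $b\equiv1$. In (1), the number of arcs of $F$ and the number of vertices of $Z$ covered by $N$ both equal $n-|S|-2|M|$. Maximizing (1) over all $M$ of a given size shows that $g_{MF}=g_H$. Lemma 10 gives (P-EXC).

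For $j=1,2$, choose $q_j$ with $g_{MF}(\chi_{V\setminus S_j},q_j)=f_{MF}(S_j)$, where $\chi$ denotes a characteristic vector. Apply (P-EXC) to these two points. The nonempty sets among $V\cap\operatorname{supp}s_i$ partition $S_1\triangle S_2$ into classes of size at most two. Inequality (2) follows because $f_{MF}(S)\ge g_{MF}(\chi_{V\setminus S},q)$ for all $S$ and $q$. ∎

## 3 Faster algorithms

This section turns Theorem 1 into an algorithm and proves Theorem 3.

### 3.1 Algorithm description

The reverse weights have a simple expression. For the certificate of Lemma 6, let $p(v)$ be the sum of $y(X)$ over the finite members containing $v$. If $a=uv\in T$ leaves a source component, then $\bar w(a)=-\infty$. Otherwise $y[u,v]-y[v,u]=p(v)-p(u)$, and the tightness of $a$ gives
$$\bar w(a)=w(a)+p(v)-p(u).\tag{6}$$

**Algorithm SUBDIVIDE**

**Input.** A mixed graph $G$ with weights $w$.

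**Output.** A matching forest of maximum weight.

**Step 1.** Compute the certificate of Lemma 6 and the vector $p$.

**Step 2.** Compute a skeleton $T$, and build $H=H(T,\bar w)$ using (6).

**Step 3.** Delete the edges of nonpositive weight from $H$, and find a maximum-weight matching $N$.

**Step 4.** Put $M=N\cap E$ and $S=V\setminus\partial N$. Find a heaviest branching $B$ of $(V,A)$ with root set $S\cup\partial M$, and return $M\cup B$.

### 3.2 Validity and complexity

**Proposition 11.** *Steps 1, 2 and 4 take $\mathrm O(m+n\log n)$ time. For any matching $N$ of $H$, Step 4 returns a matching forest of weight at least $w(N)$. The maximum weights of a matching in $H$ and of a matching forest in $G$ are equal.*

*Proof.* The last two assertions follow from (1). The vector $p$ is obtained in one top-down pass through $\mathcal L$, which has $\mathrm O(n)$ members. A heaviest branching with a prescribed root set is an optimal arborescence after the roots are identified. It is found in $\mathrm O(m+n\log n)$ time [10]. Lemma 6 covers the rest. ∎

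For Step 3 we exploit the fact that $H-E$ is a forest. We use Edmonds' algorithm for maximum-weight perfect matching. It may be started from any vertex potential $\pi$ with $\pi(u)+\pi(v)\ge w(uv)$ on all edges, together with any matching whose edges satisfy equality. It then performs one search per augmentation. Gabow [9] implements a search in $\mathrm O(m'+n'\log n')$ time on a graph with $n'$ vertices and $m'$ edges. The idea of solving the problem without a small vertex set and then restoring that set is also used in [16].

**Lemma 12.** *Let $H$ be a weighted graph with $n'$ vertices and $m'$ edges. Given a vertex set $C$ such that $H-C$ is a forest, a maximum-weight matching of $H$ can be found in $\mathrm O((|C|+1)(m'+n'\log n'))$ time.*

*Proof.* Root each component of $H-C$. From the leaves upwards, put
$$\pi(v)=\max\big(\{0\}\cup\{w(uv)-\pi(u)\mid u\text{ is a child of }v\}\big).$$
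Then scan the vertices from the roots downwards. If $v$ is still unmatched and $\pi(v)>0$, match it to a child attaining the maximum. In linear time this gives a matching $N_0$ that covers every vertex of $H-C$ with $\pi>0$, and whose edges satisfy $\pi(u)+\pi(v)=w(uv)$. On $C$, let $\pi$ be a nonnegative upper bound on all weights. Now $\pi\ge0$, and $\pi(u)+\pi(v)\ge w(uv)$ on every edge of $H$.

Take two copies of $H$, both with potential $\pi$, and join the two copies of each vertex by an edge of weight zero. A maximum-weight perfect matching of this graph restricts to a maximum-weight matching in each copy. Start Edmonds' algorithm from the two copies of $N_0$ and the joining edges at the vertices of $H-C$ missed by $N_0$. These joining edges satisfy equality, since their ends have potential zero. Only $2|C|$ vertices are uncovered, so $|C|$ searches suffice. ∎

*Proof of Theorem 3.* The reduction is Proposition 11. For the first bound, let $C$ be the set covered by an inclusionwise maximal matching of $(V,E)$. Then $|C|\le2\nu$. Since $C$ meets every edge of $E$, the graph $H-C$ is a forest, and Lemma 12 applies.

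If $w$ is integral and bounded by $W$, then Lemma 6 and Theorem 7 show that the weights remaining in Step 3 lie in $\{1,\dots,W\}$. The $\mathrm O(m'\sqrt{n'}\log(n'W))$-time algorithm of Duan, Pettie and Su [5] gives the second bound.

The graph $H$ is a subgraph of a subdivision of the underlying graph of $G$, so it is planar if $G$ is. The $\mathrm O(n'^{3/2}\log n')$-time algorithm for weighted planar matching in Lipton and Tarjan [16] gives the third bound, after parallel edges are reduced to a heaviest one.

Finally, Duan and Pettie [4] find a $(1-\varepsilon)$-approximate maximum-weight matching in $\mathrm O(m'\varepsilon^{-1}\log\varepsilon^{-1})$ time. By Proposition 11, using it in Step 3 preserves the approximation ratio. ∎

### 3.3 Remarks

The three exact bounds of Theorem 3 also apply to evaluating $f_{MF}(S)$. Delete all edges and arcs with a head in $S$. To each remaining weight, add $2n\max_e|w(e)|+1$ per head. An optimal matching forest for the new weights covers as many vertices as possible, and is heaviest for $w$ subject to this. It attains $f_{MF}(S)$ if it covers $V\setminus S$; otherwise $f_{MF}(S)=-\infty$.

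Takazawa [21, Theorem 12] showed that the intermediate solutions of his algorithm are optimal for their number of roots. Our representation allows the numbers of edges and of arcs to be prescribed separately.

**Theorem 13.** *Given nonnegative integers $k$ and $q$, a heaviest matching forest with exactly $k$ edges and $q$ arcs, if one exists, can be found in $\mathrm O(m+n(|E|+n\log n))$ time.*

*Proof.* Build $H$, keeping its edges of nonpositive weight, and let $Z=\{z_a\mid a\in T\}$. By (1), it suffices to find a heaviest matching that covers exactly $q$ vertices of $Z$ and $2k+q$ vertices of $V$, and then apply Step 4. We may assume $q\le|Z|$ and $2k+q\le n$.

Add one vertex adjacent to all of $Z$ and one adjacent to all of $V$, using edges of weight zero. Prescribe their degrees as $|Z|-q$ and $n-2k-q$, and all other degrees as one. The subgraphs with these degrees correspond to the required matchings. Gabow [9] finds a heaviest such subgraph in $\mathrm O(\Phi(m'+n'\log n'))$ time, where $\Phi$ is the sum of the prescribed degrees. Here $\Phi=\mathrm O(n)$. ∎

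## 4 Higher degree bounds

We now prove Theorem 4. The point is that the sparsity condition of a $b$-branching affects only the last unit of indegree at each vertex.

Let $\alpha_i(v)$ be the $i$-th largest weight of an arc with head $v$, counted with multiplicity, and let it be $-\infty$ if there are fewer than $i$ such arcs. Put $\tau(v)=\alpha_{b(v)}(v)$. Let $A'$ consist of the arcs $a=uv$ with $\tau(v)$ finite, and give them the weights
$$w'(a)=\min\{w(a),\tau(v)\}.$$
Write $f'_B$ for the branching function of $(V,A')$ with weights $w'$.

Apply Theorem 1 to $(V,E,A')$, with weights $w$ on $E$ and $w'$ on $A'$. Call the resulting edges outside $E$ *forest edges*. Then, for each $v\in V$ and each $i<b(v)$ with $\alpha_i(v)$ finite, attach a new leaf to $v$ by a *pendant edge* of weight $\alpha_i(v)$. This is the graph $H_b$.

*Proof of Theorem 4.* The edges outside $E$ form a forest between $V$ and the set $Z$ of new vertices, and $|Z|\le(n-1)+(b(V)-n)$. Linear-time selection finds $\tau(v)$ and the $b(v)-1$ heaviest arcs at each $v$. With Proposition 11, this gives the time bound.

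On both sides of (3), subtract $w(M)$ and replace $d$ by $d-\deg_M$. If this vector has a negative entry, both sides are $-\infty$. So it suffices to treat $M=\emptyset$. Put
$$U=\{v\mid d(v)=b(v)\},\qquad \varphi(d)=\sum_{v\in V}\ \sum_{i=1}^{\min\{d(v),\,b(v)-1\}}\alpha_i(v).$$
We show that both sides equal $\varphi(d)+f'_B(V\setminus U)$.

*The left side.* If fewer than $d(v)$ arcs have head $v$ for some $v$, then the left side and the claimed value are both $-\infty$. Assume otherwise. Then all arcs with heads in $U$ belong to $A'$.

An arc set $B$ with $\deg_B=d$ has $d(X)-\rho_B(X)$ arcs inside $X$. So $B$ is a $b$-branching if and only if it enters every nonempty subset of $U$. Equivalently, $B$ contains a branching $B_0$ with root set $V\setminus U$.

Fix $B_0$, and extend it to a heaviest arc set with indegree vector $d$. At $v\notin U$, the extension takes the $d(v)$ heaviest arcs. At $v\in U$, it takes the arc $a\in B_0$ with head $v$ and the $b(v)-1$ heaviest other arcs. These weigh
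$$\alpha_1(v)+\dots+\alpha_{b(v)-1}(v)+\min\{w(a),\tau(v)\}$$
in total. The extension thus has weight $\varphi(d)+w'(B_0)$. Maximizing over $B_0$ proves the claim.

*The right side.* Suppose first that the claimed value is finite. By Theorem 1, some matching of forest edges covers exactly $U$ in $V$ and has weight $f'_B(V\setminus U)$. Adding the $\min\{d(v),b(v)-1\}$ heaviest pendant edges at each $v$ attains the claimed value.

Conversely, suppose that the right side is finite, and take an optimal $N$ with as many pendant edges as possible. Let $v\in V$ meet a forest edge $e\in N$. By Theorem 7, $e$ has weight at most $\tau(v)$. Hence $\tau(v)$ is finite, and $v$ has $b(v)-1$ pendant edges, each at least as heavy as $e$. All of them belong to $N$, since otherwise we could exchange $e$ for one of them. It follows that $v\in U$ and that $e$ is the only forest edge of $N$ at $v$.

Every $v\in U$ does meet a forest edge of $N$, because it has at most $b(v)-1$ pendant edges. So the forest edges of $N$ form a matching that covers exactly $U$ in $V$, and they weigh at most $f'_B(V\setminus U)$. Exactly $\min\{d(v),b(v)-1\}$ pendant edges are used at each $v$, and together they weigh at most $\varphi(d)$. This proves (3).

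In (3), both $|F\cap A|$ and $\sum_{z\in Z}\deg_N(z)$ equal $d(V)-2|M|$. The analogue of $g_{MF}$ is therefore $g_{H_b}$, which satisfies (P-EXC) by Lemma 10. ∎
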